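# Policy Iteration for Maximum General Entropy: Achieving a Sharp Factorial Convergence Rate in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the convergence rate of the policy iteration algorithm of Chen and Peng (2019), which maximizes long-term rewards together with an arbitrary entropy measure. On every problem with $n$ states and discount factor $\gamma$, we prove that $k$ iterations multiply the initial error by at most $\big(C(\ell^{n-1}/k)^{2/n}\big)^k$, where $\ell=1+\log\frac1{1-\gamma}$ and $C$ is an absolute constant. The bound holds for all action spaces, policy families, entropy weights and initial policies. It requires neither concavity nor continuity of the entropy measure. For each of Shannon, Tsallis and Rényi entropy, we build problems on which the dependence on $k$ and $n$ is attained. Moreover, with $n$ states, $m$ actions and a fixed discount factor, the worst-case number of iterations needed for relative accuracy $\epsilon$, over all entropy measures, is $\big(\tfrac12\min\{n,m\}+o(1)\big)\log(1/\epsilon)/\log\log(1/\epsilon)$.

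## 1. Introduction

Maximum entropy reinforcement learning (RL) encourages exploration by rewarding an agent for randomizing its actions. Soft Actor-Critic (Haarnoja et al., 2018) measures randomness by Shannon entropy and is derived from a policy iteration algorithm. Chen and Peng (2019) extended that algorithm to arbitrary entropy measures and policy families. Their central result, Proposition 3 of their paper, states that it converges to an optimal policy in the tabular case. No rate is given.

Two kinds of rates are now available. The first is the global linear rate $\gamma^k$ (Geist et al., 2019), which yields $O\big(\frac{1}{1-\gamma}\log\frac1\epsilon\big)$ iterations. The second is a local quadratic rate for strongly concave entropy measures (Cen et al., 2022; Li et al., 2023), valid in a neighborhood that shrinks with the entropy weight. Unfortunately, the second kind misses much of the setting of Chen and Peng. Rényi entropy of index above one need not be concave, Tsallis entropy of index above two need not be strongly concave, and Gaussian policies do not form a convex family.

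In this paper, we show that an explicit global superlinear rate holds without any such structure. With $n$ states, the error decays like $(k!)^{-2/n}$ up to a factor exponential in $k$. The discount factor enters only through the logarithm of the horizon. Consequently, for fixed $n$, the number of iterations is at most a polylogarithm of the horizon *plus* $\log(1/\epsilon)$, however many actions there are. The result extends to continuous state spaces whose transitions are mixtures of $n$ fixed distributions.

We also prove that the exponent $2/n$ cannot be improved, and that the exact exponent is $2/\min\{n,m\}$ when there are only $m$ actions. All results concern exact policy evaluation and exact policy improvement. Numerical constants are explicit but not optimized.

## 2. Related Work

This paper draws on three lines of research: *regularized policy iteration*, the *complexity of classical policy iteration*, and *convex geometry*.

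For regularized problems, Geist et al. (2019) obtained linear convergence with strongly convex regularizers, and Zhan et al. (2023) obtained it for policy mirror descent with general convex regularizers. Faster rates come from viewing policy iteration as Newton's method (Puterman and Brumelle, 1979). Cen et al. (2022) proved local quadratic convergence for Shannon entropy. Li et al. (2023) proved it for every strongly convex regularizer on a finite action space. These local bounds are stronger than ours where they apply. In comparison, ours hold from every initial policy and involve no curvature.

The closest result without curvature is due to Bokanowski et al. (2009). They proved that Howard's policy iteration converges superlinearly when there are finitely many states, the action set is compact and the data are continuous. Their conclusion is that the ratio of successive errors tends to zero on each problem. To the best of our knowledge, a superlinear rate that is uniform over these problems, and its optimal exponent, were not known.

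Without entropy, Howard's algorithm terminates in $O\big(\frac{nm}{1-\gamma}\log\frac1{1-\gamma}\big)$ iterations (Scherrer, 2016, improving Ye, 2011). The proof eliminates actions one at a time, so it gives no bound for a continuum of action distributions. The rate $\gamma^k$ is essentially tight if the number of states may grow with $k$ (Johnson et al., 2023). Exponentially many iterations can also be necessary when $\gamma$ is part of the input, even with deterministic transitions (Zhong and Ye, 2026).

Several ideas in our proofs have earlier sources. Radzik (1992) analyzed the one-dimensional Newton method by charging slow progress to changes in slope. Post and Ye (2015) measured the progress of the simplex method through the sizes of state occupancies. Our potential function is the integral of Shtarkov (1987) for exponential distributions. Its use as a measure of the size of a convex set was suggested by Mourtada (2023), who identified the Gaussian version with the Wills functional. Finally, the square-root relation between the depth and width of a cap is familiar from polytope approximation (Dudley, 1974; Naszódi et al., 2020).

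## 3. Preliminaries

This section fixes the notation and describes the algorithm. Logarithms are natural unless marked otherwise, vector inequalities are coordinatewise, $\|\cdot\|$ is the sup-norm, and $\mathbf 1$ is the all-ones vector.

### 3.1. The Reinforcement Learning Problem

An RL problem has a state space $\mathbb S$ and a measurable action space $\mathbb A$. Except in Corollary 1, $\mathbb S$ has $n\ge2$ elements. Action $a$ in state $s$ earns a bounded reward $r(s,a)$ and leads to state $s'$ with probability $P(s,s',a)$. Both are measurable in $a$. For the discount factor $\gamma\in(0,1)$, we write

$$h=\frac1{1-\gamma},\qquad \ell=1+\log h .$$

A policy $\pi$ assigns a distribution $\pi(s,\cdot)$ on $\mathbb A$ to each state. Its state transition matrix is $P_\pi$. The matrix $G_\pi=(I-\gamma P_\pi)^{-1}=\sum_{t\ge0}\gamma^tP_\pi^t$ has row sums $h$ and satisfies $G_\pi\ge I$ entrywise.

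### 3.2. A Maximum Entropy Policy Iteration Framework

An *entropy measure* is any extended-real function $\mathcal H$ of a distribution on $\mathbb A$. The main examples are the Shannon, Tsallis and Rényi entropies of a density $\mu$,

$$-\int\mu\log\mu,\qquad \frac{1-\int\mu^q}{q-1},\qquad \frac{\log\int\mu^\eta}{1-\eta}\qquad(q,\eta>1).$$

We give them the value $-\infty$ on distributions without a density. Let $\alpha>0$ be the entropy weight, and let $\Pi$ be any family of policies with finite entropy in every state. For $\pi\in\Pi$, define

$$r_\pi(s)=\mathbb E_{a\sim\pi(s,\cdot)}r(s,a)+\alpha\mathcal H(\pi(s,\cdot)),\qquad \mathcal T_\pi V=r_\pi+\gamma P_\pi V .$$

The V-function $V^\pi=G_\pi r_\pi$ is the fixed point of $\mathcal T_\pi$. The Q-function is $Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s,s',a)V^\pi(s')$.

Following Chen and Peng (2019), the algorithm evaluates $\pi_k$ and then takes for $\pi_{k+1}$ a policy that solves

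$$\max_{\pi\in\Pi}\ \mathbb E_{a\sim\pi(s,\cdot)}Q^{\pi_k}(s,a)+\alpha\mathcal H(\pi(s,\cdot))\qquad\text{for all }s\in\mathbb S. \tag{1}$$

We call the resulting sequence $\pi_0,\pi_1,\ldots$ a *run*. As in their theory, the maximizers are assumed to exist. Ties may be broken arbitrarily. With $V_k=V^{\pi_k}$, condition (1) reads

$$\mathcal T_{\pi_{k+1}}V_k\ge\mathcal T_\pi V_k\qquad\text{for all }\pi\in\Pi. \tag{2}$$

Let $V^*=\sup_{\pi\in\Pi}V^\pi$ and $Q^*=\sup_{\pi\in\Pi}Q^\pi$ pointwise. The error after $k$ iterations is

$$E_k=\|V^*-V_k\| .$$

It also controls the Q-function, since $0\le Q^*-Q^{\pi_k}\le\gamma E_k$. The choice $\mathcal H=0$ gives Howard's algorithm.

## 4. Factorial Convergence for Maximum Entropy Reinforcement Learning

To go beyond contraction, we follow the *occupancy vectors*

$$x^k=(1-\gamma)\,G_{\pi_k}^{\top}\mathbf 1 .$$

Their coordinates are at least $1-\gamma$ and sum to $n$. They therefore lie in one fixed $(n-1)$-dimensional simplex, whatever the actions and the entropy measure may be.

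Suppose that the total gain in value from $\pi_{k+1}$ to $\pi_{k+2}$ is $\rho$ times the preceding gain. We will see that some nonnegative linear functional is then at least $1+\rho$ times as large at *every* later occupancy vector as at $x^{k+1}$. Hence slow progress removes a piece of the convex hull of the remaining vectors. We measure this piece by a potential that is initially at most $n\ell^{n-1}$ and drops by a multiple of $\log(1+\rho^{n/2})$. This leads to our main result (see Appendix A for proof).

**Proposition 1.** *For every action space, entropy measure, entropy weight and policy family, every run on a problem with $n$ states satisfies*

$$E_k\le\left(e^{13}\Big(\frac{\ell^{\,n-1}}{k}\Big)^{2/n}\right)^{k}E_0\qquad\text{for all }k\ge1. \tag{3}$$

*In particular, $E_k\le\epsilon E_0$ whenever $k\ge\max\{e^{7n}\ell^{\,n-1},\ \log(1/\epsilon)\}$.*

For fixed $n$, this improves the usual count $h\log(1/\epsilon)$ in both the horizon and the accuracy.

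When there are fewer actions than states, we can follow the action distribution in each state instead of the occupancy vector. This gives a better exponent, at the price of a worse dependence on the horizon (see Appendix B for proof).

**Proposition 2.** *Suppose that there are $m\ge2$ actions, and let $T=\lceil h\log(2h)\rceil$. For every entropy measure, entropy weight and policy family, every run satisfies*

$$E_k\le\left(e^{17}h\Big(\frac{nT}{k}\Big)^{2/m}\right)^{k}E_0\qquad\text{for all }k\ge1 .$$

Proposition 1 also applies to continuous state spaces with finitely many transition components (see Appendix C for proof).

**Corollary 1.** *Let $\mathbb S$ be any measurable space, and let $r_\pi$ be bounded and measurable for each $\pi\in\Pi$. Suppose that $P(s,\cdot,a)=\sum_{i=1}^n\phi_i(s,a)\mu_i$, where $n\ge2$, the $\mu_i$ are probability measures and $\phi(s,a)$ is a measurable probability vector. Then, for every run and every $k\ge1$, $\|Q^*-Q^{\pi_k}\|$ is at most $\gamma$ times the right-hand side of (3).*

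## 5. Hard Problems for Maximum Entropy Reinforcement Learning

In this section, we first show that the exponent in Proposition 1 is optimal for each of the usual entropy measures. Afterwards, we build one problem on which convergence stays slow forever, and we deduce the exact iteration complexity.

### 5.1. Building Hard Problems for Shannon, Tsallis and Rényi Entropy

We place transition distributions on nested convex surfaces. Each surface carries about $\rho^{-(n-2)/2}$ well-separated points, and there is room for about $\ell/\rho$ surfaces. The rewards make policy iteration visit the points one by one, multiplying the error by a factor of order $\gamma\rho$ each time. This gives the next result (see Appendix D for proof).

**Proposition 3.** *Fix $n\ge2$, $k\ge1$, $\gamma\in(0,1)$ and $\alpha>0$. Let $\mathcal H$ be bounded above, and suppose that $\mathbb A$ can be partitioned into $k+2$ measurable sets, each carrying a distribution of finite entropy. Let $\Pi$ consist of all policies of finite entropy. Then there are a problem with $n$ states and a policy $\pi_0$ such that every run from $\pi_0$ satisfies*

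$$E_k\ge\left(e^{-11}\gamma\,\min\Big\{1,\Big(\frac{\ell}{k}\Big)^{2/n}\Big\}\right)^{k}E_0>0 .$$

*For Shannon, Tsallis and Rényi entropy, on $\mathbb A=[0,1]$ or on $k+2$ discrete actions, the hypotheses hold and such runs exist.*

Let $\gamma\ge1/2$. By Propositions 1 and 3, the worst-case value of $(E_k/E_0)^{1/k}$ is $k^{-2/n}$, up to absolute constants and a factor of at most $\ell^2$. This holds for all $n$ and $k$ simultaneously. In particular, at a fixed discount factor, exponentially many iterations in $n$ can be needed before this average contraction factor becomes very small. For $n=2$, the dependence on $\ell$ matches as well.

### 5.2. Building a Single Problem with Slow Convergence

The problem in Proposition 3 depends on $k$ and has large rewards relative to $\alpha$. It therefore does not conflict with local quadratic convergence. For general entropy measures, however, a quadratic phase need never arrive (see Appendix E for proof).

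**Proposition 4.** *Fix $n,m\ge2$, $\gamma\in(0,1)$ and $\alpha>0$, and let $N=\min\{n,m\}$. There are a deterministic problem with $n$ states and $m$ actions, a concave Lipschitz entropy measure, and a policy $\pi_0$ with the following property. When $\Pi$ consists of all policies, every run from $\pi_0$ satisfies*

$$E_k\ge\left(\frac{e^{-14}\gamma}{k^{2/N}\log^2(k+1)}\right)^{k}E_0>0\qquad\text{for all }k\ge1 .$$

Thus the exponent $2/N$ cannot be increased even if the constants may depend on the problem. Combining our bounds identifies the iteration complexity with its leading constant (see Appendix F for proof).

**Corollary 2.** *Fix $n,m\ge2$ and $\gamma\in(0,1)$. Let $K(\epsilon)$ be the least $k$ such that $E_k\le\epsilon E_0$ for all runs, all entropy measures and all problems with $n$ states and $m$ actions. Then, as $\epsilon\to0$,*

$$K(\epsilon)=\left(\frac{\min\{n,m\}}2+o(1)\right)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)} .$$

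*If instead $\mathbb A=[0,1]$, and both $\alpha$ and one of the Shannon, Tsallis or Rényi entropies are fixed, the same formula holds with $n$ in place of $\min\{n,m\}$.*

## 6. Conclusions

We have shown that policy iteration with an arbitrary entropy measure converges at a global factorial rate, and we have found the optimal exponent. The rate comes from the dimension of the problem and needs no curvature of the entropy. For a fixed number of states, the horizon affects the iteration count only polylogarithmically. One question remains open for $n\ge3$: our upper bound contains $\ell^{\,n-1}$ where our lower bound contains $\ell$, and we have not determined the correct power.

## References

Bokanowski, O., Maroso, S., and Zidani, H. Some convergence results for Howard's algorithm. *SIAM Journal on Numerical Analysis*, 47(4), 2009.

Cen, S., Cheng, C., Chen, Y., Wei, Y., and Chi, Y. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 70(4), 2022.

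Chen, G. and Peng, Y. Off-policy actor-critic in an ensemble: Achieving maximum general entropy and effective environment exploration in deep reinforcement learning. arXiv:1902.05551, 2019.

Dudley, R. M. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

Geist, M., Scherrer, B., and Pietquin, O. A theory of regularized Markov decision processes. *ICML*, 2019.

Haarnoja, T., Zhou, A., Abbeel, P., and Levine, S. Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor. *ICML*, 2018.

Johnson, E., Pike-Burke, C., and Rebeschini, P. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *NeurIPS*, 2023.

Li, Z., Hu, C., Wang, Y., Zhan, G., Li, J., Lyu, Y., and Li, S. E. Bridging the gap between Newton–Raphson method and regularized policy iteration. arXiv:2310.07211, 2023.

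Mourtada, J. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

Naszódi, M., Nazarov, F., and Ryabogin, D. Fine approximation of convex bodies by polytopes. *American Journal of Mathematics*, 142, 2020.

Post, I. and Ye, Y. The simplex method is strongly polynomial for deterministic Markov decision processes. *Mathematics of Operations Research*, 40(4), 2015.

Puterman, M. L. and Brumelle, S. L. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 4(1), 1979.

Radzik, T. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.

Scherrer, B. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 41(3), 2016.

Shephard, G. C. Combinatorial properties of associated zonotopes. *Canadian Journal of Mathematics*, 26, 1974.

Shtarkov, Y. M. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

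Ye, Y. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36(4), 2011.

Zhan, W., Cen, S., Huang, B., Chen, Y., Lee, J. D., and Chi, Y. Policy mirror descent for regularized reinforcement learning: A generalized framework with linear convergence. *SIAM Journal on Optimization*, 33(2), 2023.

Zhong, H. and Ye, Y. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.

## Appendix A

This appendix proves Proposition 1 from two lemmas. The first collects standard facts about policy iteration, which we prove because our assumptions are weaker than usual. The second is the geometric estimate.

**Lemma 1.** *For any run, let $b_k=\mathcal T_{\pi_{k+1}}V_k-V_k$. For all $k\ge0$ and $\pi\in\Pi$:*

1. *$b_k\ge0$, $\ V_{k+1}-V_k=G_{\pi_{k+1}}b_k$, and $V^\pi-V_k\le G_\pi b_k$.*
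2. *$E_k\le h\|V_{k+1}-V_k\|$ and $E_{k+1}\le\gamma E_k$.*
3. *$\mathcal T_\pi V^*\le V^*$.*

**Lemma 2.** *Let $d\ge2$, $0<\theta\le1$ and $X=\{x\in\mathbb R^d: x\ge\theta\mathbf 1,\ \mathbf 1\cdot x=d\}$. Let $x^0,\ldots,x^J\in X$. Suppose that for each $k<J$ there are a nonzero vector $b_k\ge0$ and a number $\rho_k\ge0$ such that*

$$b_k\cdot x^j\ge(1+\rho_k)\,b_k\cdot x^k\qquad\text{for all }k<j\le J .$$

*Then*

$$\sum_{k<J}\log\big(1+\rho_k^{d/2}\big)\le4d\,e^{5d}\big(1+\log(1/\theta)\big)^{d-1}.$$

**Proof of Lemma 1.** Taking $\pi=\pi_k$ in (2) gives $b_k\ge0$. For every vector $V$,

$$V^\pi-V=G_\pi(\mathcal T_\pi V-V). \tag{4}$$

Taking $V=V_k$ and using (2) proves the rest of part 1.

Part 1 gives $E_k\le h\|b_k\|$ and $V_{k+1}-V_k\ge b_k$. This proves the first inequality of part 2, and shows that $V^*$ is finite. It also gives $V_{k+1}\ge V_k+b_k\ge\mathcal T_\pi V_k$. Hence

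$$V^\pi-V_{k+1}\le\mathcal T_\pi V^\pi-\mathcal T_\pi V_k=\gamma P_\pi(V^\pi-V_k)\le\gamma E_k\mathbf 1 ,$$

which proves the second inequality. Thus $V_k\to V^*$. Passing to the limit in $V_{k+1}\ge\mathcal T_\pi V_k$ proves part 3. ∎

**Proof of Lemma 2.** For $x>0$ and $y\ge0$ in $\mathbb R^d$, let $f_x(y)=\prod_i x_ie^{-x_iy_i}$. For a nonempty compact set $K\subseteq X$, define

$$\Phi(K)=\int_{[0,\infty)^d}\max_{x\in K}f_x(y)\,\mathrm dy .$$

This potential is nonnegative and monotone under inclusion.

*Step 1: the total potential.* For $t\ge0$, let $\varphi_\theta(t)=\sup_{\xi\ge\theta}\xi e^{-\xi(1+t)}$. It equals $1/(e(1+t))$ if $1+t\le1/\theta$, and $\theta e^{-\theta(1+t)}$ otherwise. Therefore $\int_0^\infty\varphi_\theta=(1+\log(1/\theta))/e$. Every $x\in X$ has coordinate sum $d$, and so has a coordinate that is at least $1$. Hence

$$f_x(y)=e^d\prod_ix_ie^{-x_i(1+y_i)}\le e^d\sum_i\varphi_1(y_i)\prod_{j\ne i}\varphi_\theta(y_j).$$

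Integration gives

$$\Phi(X)\le d\big(1+\log(1/\theta)\big)^{d-1}. \tag{5}$$

*Step 2: a shallow cut.* Let $K'\subseteq K\subseteq X$ be nonempty and compact. Let $\bar x\in K$, let $b\ge0$ be nonzero, and let $0<\rho\le1$. Suppose that $b\cdot x\ge(1+\rho)\,b\cdot\bar x$ for all $x\in K'$. We claim that

$$\Phi(K)-\Phi(K')\ge\frac d4\,e^{-5d}\rho^{d/2}. \tag{6}$$

Let $U=\{(x_i/\bar x_i)_{i\le d}:x\in K'\}$. The substitution $y_i\mapsto y_i/\bar x_i$ shows that, for every measurable $Z\subseteq[0,\infty)^d$,

$$\Phi(K)-\Phi(K')\ge\int_Z\Big(f_{\mathbf 1}(y)-\max_{u\in U}f_u(y)\Big)\mathrm dy. \tag{7}$$

Put $v_i=d\,b_i\bar x_i/(b\cdot\bar x)$. For all $u\in U$,

$$\mathbf 1\cdot v=d,\qquad v\cdot(u-\mathbf 1)\ge d\rho,\qquad \bar x\cdot(u-\mathbf 1)=0. \tag{8}$$

In particular $v\ne\bar x$. If $\|v-\bar x\|_1<1$, replace $v$ by $\bar x+(v-\bar x)/\|v-\bar x\|_1$. This preserves (8). A vector with coordinate sum zero and $1$-norm one has all coordinates at least $-1/2$. So in either case we now have

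$$\|v-\bar x\|_1\ge1,\qquad v\ge-\tfrac12\mathbf 1 .$$

Choose

$$Z=\big\{\mathbf 1+\lambda v+\lambda'\bar x+z:\ \lambda\in[1,2],\ \lambda'\in[0,1],\ z\in[0,\sqrt\rho]^d\big\}.$$

Every $y\in Z$ is nonnegative and has coordinate sum at most $5d$, so $f_{\mathbf 1}(y)\ge e^{-5d}$. For $y\in Z$ and $u\in U$, (8) gives

$$
\begin{aligned}
\log\frac{f_u(y)}{f_{\mathbf 1}(y)}
&\le\sum_i\big(\log u_i-(1+z_i)(u_i-1)\big)-d\rho\\
&\le\sum_i\big(z_i-\log(1+z_i)\big)-d\rho\ \le\ -\frac{d\rho}2\ \le\ -\rho .
\end{aligned}
$$

Here we maximized each summand at $u_i=1/(1+z_i)$, and then used $z_i-\log(1+z_i)\le z_i^2/2\le\rho/2$. Since $1-e^{-\rho}\ge\rho/2$, the integrand in (7) is at least $e^{-5d}\rho/2$.

The volume of a Minkowski sum of segments in $\mathbb R^d$ is the sum of the absolute determinants of all $d$-element subsets of the generating vectors (Shephard, 1974). Keeping only the subsets that contain both $v$ and $\bar x$, we obtain

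$$
\begin{aligned}
\operatorname{vol}(Z)&\ge\rho^{(d-2)/2}\sum_{i<j}|v_i\bar x_j-v_j\bar x_i|\\
&\ge\frac{\rho^{(d-2)/2}}2\sum_i\Big|\sum_j(v_i\bar x_j-v_j\bar x_i)\Big|
=\frac d2\,\rho^{(d-2)/2}\,\|v-\bar x\|_1 .
\end{aligned}
$$

Multiplying the bounds on the integrand and the volume proves (6).

*Step 3: an arbitrary cut.* Let $K_k$ be the convex hull of $x^k,\ldots,x^J$. We claim that, for $k<J$,

$$\Phi(K_k)-\Phi(K_{k+1})\ge\tfrac14e^{-5d}\log\big(1+\rho_k^{d/2}\big). \tag{9}$$

This is trivial if $\rho_k=0$, and it follows from (6) if $0<\rho_k\le1$. If $\rho_k>1$, let $t=\lfloor\log_2(1+\rho_k)\rfloor\ge1$ and

$$K^{(i)}=\{x\in K_k:\ b_k\cdot x\ge2^i\,b_k\cdot x^k\},\qquad 0\le i\le t .$$

Then $K^{(0)}=K_k$ and $K^{(t)}\supseteq K_{k+1}$. Each $K^{(i)}$ contains a point of the segment $[x^k,x^{k+1}]$ at which its defining inequality is an equality. So (6) applies with $\rho=1$ to each pair $K^{(i+1)}\subseteq K^{(i)}$, and the total drop is at least $\frac14e^{-5d}\,dt$. Since

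$$\log\big(1+\rho_k^{d/2}\big)\le\frac d2\log(1+\rho_k)\le\frac d2(t+1)\le dt,$$

(9) follows. Summing (9) over $k$ and using (5) proves the lemma. ∎

**Proof of Proposition 1.** Let $M=4ne^{5n}\ell^{\,n-1}$. Since $(8n)^{2/n}\le16$ for $n\ge2$,

$$(2M/k)^{2/n}\le16e^{10}\big(\ell^{\,n-1}/k\big)^{2/n}. \tag{10}$$

If $k<M$, the factor in (3) is therefore at least one, and (3) follows from $E_k\le E_0$. We may thus assume that $k\ge M$ and $E_k>0$.

Let $g_i=\mathbf 1\cdot(V_{i+1}-V_i)$. By Lemma 1, $E_i\le hg_i$, so $g_i>0$ and $b_i\ne0$ for $0\le i\le k$. Put $\rho_i=g_{i+1}/g_i$ for $i<k$. Summing part 1 of Lemma 1 over the states gives $b_i\cdot x^{i+1}=(1-\gamma)g_i$. For every $j\ge i+2$, it also gives

$$b_i\cdot x^j\ge(1-\gamma)\,\mathbf 1\cdot(V_j-V_i)\ge(1-\gamma)(g_i+g_{i+1})=(1+\rho_i)\,b_i\cdot x^{i+1}.$$

Apply Lemma 2 to the occupancy vectors $x^1,\ldots,x^{k+1}$, with $d=n$ and $\theta=1-\gamma$. It yields

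$$\sum_{i<k}\log\big(1+\rho_i^{n/2}\big)\le M .$$

The function $t\mapsto\log(1+e^t)$ is convex and $\prod_{i<k}\rho_i=g_k/g_0$. By Jensen's inequality and $M/k\le1$,

$$(g_k/g_0)^{n/(2k)}\le e^{M/k}-1\le2M/k .$$

Since $E_k\le hg_k$ and $g_0\le nE_0$, we obtain

$$E_k\le nh\,(2M/k)^{2k/n}E_0 .$$

Finally, $\log(nh)\le2n\ell$ and $k\ge4ne^{10}\ell$, so $(nh)^{1/k}\le1.1$. Together with (10) and $1.1\cdot16<e^3$, this proves (3).

If $k\ge e^{7n}\ell^{\,n-1}$, then (3) gives $E_k\le e^{-k}E_0$. This proves the last assertion. ∎

## Appendix B

This appendix proves Proposition 2.

**Proof.** Assume that $E_k>0$, and put $\rho_i=E_{i+1}/E_i\le1$ for $i<k$. Let $D_j=V^*-V_j$ and $c_j=V^*-\mathcal T_{\pi_j}V^*$. Lemma 1 gives $c_j\ge0$, and (4) gives $D_j=G_{\pi_j}c_j$. Hence

$$\|c_j\|\le E_j\le h\|c_j\| .$$

For each $i<k$, choose a state $s_i$ with $c_{i+1}(s_i)\ge E_{i+1}/h$. If $j\ge i+1+T$, then $c_j(s_i)\le\gamma^TE_{i+1}\le E_{i+1}/(2h)$. Since $\mathcal T_{\pi_j}V_i=V^*-c_j-\gamma P_{\pi_j}D_i$, condition (2) implies

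$$\gamma\big((P_{\pi_j}-P_{\pi_{i+1}})D_i\big)(s_i)\ge c_{i+1}(s_i)-c_j(s_i)\ge\frac{E_{i+1}}{2h}. \tag{11}$$

Define vectors in $\mathbb R^m$ by

$$\beta_i(a)=\frac\gamma{E_i}\sum_{s'}P(s_i,s',a)D_i(s'),\qquad y^j(s)=\frac{\mathbf 1+m\,\pi_j(s,\cdot)}2 .$$

We have $0\le\beta_i\le\mathbf 1$, and $\beta_i\ne0$ by (11). Each $y^j(s)$ lies in the set $X$ of Lemma 2 with $d=m$ and $\theta=1/2$. For $j\ge i+1+T$, (11) gives

$$\beta_i\cdot\big(y^j(s_i)-y^{i+1}(s_i)\big)\ge\frac{m\rho_i}{4h}\ge\frac{\rho_i}{4h}\,\beta_i\cdot y^{i+1}(s_i).$$

Divide the indices $i<k$ into at most $nT$ classes according to $s_i$ and $i\bmod T$. For a class with state $s$, list its points $y^{i+1}(s)$ in increasing order of $i$, and append $y^{k+T}(s)$. Lemma 2 applies to this list with the numbers $\rho_i/(4h)$. Using $\log(1+t)\ge t/2$ on $[0,1]$ and $1+\log2\le e$, and summing over the classes, we find

$$\sum_{i<k}\rho_i^{m/2}\le8m\,e^{6m}(4h)^{m/2}\,nT .$$

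The inequality of arithmetic and geometric means now gives

$$(E_k/E_0)^{1/k}\le4h\,(8m)^{2/m}e^{12}(nT/k)^{2/m}\le e^{17}h\,(nT/k)^{2/m}. \qquad ∎$$

## Appendix C

This appendix proves Corollary 1.

**Proof.** For $\pi\in\Pi$ and $1\le i,j\le n$, define

$$\hat V^\pi(i)=\int V^\pi\,\mathrm d\mu_i,\qquad\hat r_\pi(i)=\int r_\pi\,\mathrm d\mu_i,\qquad\hat P_\pi(i,j)=\int\mathbb E_{a\sim\pi(s,\cdot)}\phi_j(s,a)\,\mu_i(\mathrm ds).$$

The matrix $\hat P_\pi$ is stochastic. Integrating $V^\pi=\mathcal T_\pi V^\pi$ against each $\mu_i$ gives $\hat V^\pi=\hat r_\pi+\gamma\hat P_\pi\hat V^\pi$. Integrating (2) gives the same inequality for the hatted quantities. Appendix A uses only these three facts.

Hence (3) holds for $\hat E_k=\|\sup_\pi\hat V^\pi-\hat V^{\pi_k}\|$. We have $\hat E_0\le E_0$, and for every $\pi\in\Pi$,

$$Q^\pi(s,a)-Q^{\pi_k}(s,a)=\gamma\,\phi(s,a)\cdot\big(\hat V^\pi-\hat V^{\pi_k}\big)\le\gamma\hat E_k .$$

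Taking the supremum over $\pi$ completes the proof. ∎

## Appendix D

This appendix develops the construction behind both lower bounds and then proves Proposition 3.

Let $\mathbb S=\{0,\ldots,n-1\}$ and $d=n-2$, and write $\delta_s$ for the unit vector at state $s$. On $\mathbb R^d$, use the normalized inner product $\langle z,z'\rangle=\frac1d\sum_iz(i)z'(i)$ and its norm $|z|$. If $d=0$, the cube $[0,1]^d$ is one point and the inner product is zero.

For $z\in[0,1]^d$, define a vector and a probability distribution on $\mathbb S$ by

$$u(z)=\big(0,\ 1+z(1),\ \ldots,\ 1+z(d),\ 1\big),$$

$$p(z)(i)=\frac{1-z(i)}{6d}\quad(1\le i\le d),\qquad p(z)(n-1)=\frac{2\langle z,\mathbf 1\rangle+|z|^2}{12},$$

with the remaining mass of $p(z)$ on state $0$. The mass outside state $0$ is $|\mathbf 1|^2/6+|z|^2/12\le1/4$. Direct expansion gives

$$12\,p(z')\cdot u(z)=2\langle\mathbf 1,\mathbf 1+z\rangle-2\langle z',z\rangle+|z'|^2 .$$

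Consequently,

$$0\le p(z')\cdot u(z)\le\frac12,\qquad\big(p(z')-p(z)\big)\cdot u(z)=\frac{|z-z'|^2}{12}. \tag{12}$$

For $0<\rho\le1$, fix a maximal set $\mathcal N_\rho\subseteq[0,1]^d$ whose distinct points satisfy $|z-z'|^2\ge\rho$. If $d\ge1$, the Euclidean balls of radius $\sqrt{d\rho}$ around these points cover the cube, and each has volume at most $(2\pi e\rho)^{d/2}$. So, for every $d\ge0$,

$$\#\mathcal N_\rho\ge(18\rho)^{-d/2}. \tag{13}$$

A *schedule* is a finite or infinite sequence of triples

$$(\tau_j,z_j,\rho_j)\in\big[\tfrac1{12h},\tfrac14\big]\times[0,1]^d\times(0,1],\qquad j=0,1,\ldots,$$

in which $\tau_j$ is nonincreasing and, whenever $i>j$,

$$|z_i-z_j|^2\ge\rho_j\qquad\text{or}\qquad\tau_i\le e^{-\rho_j}\tau_j. \tag{14}$$

Given a schedule, define stochastic matrices by

$$P_j(0,\cdot)=\delta_0,\qquad P_j(s,\cdot)=(1-\tau_j)\delta_s+\tau_j\,p(z_j)\quad(s\ne0),$$

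and put $L_j=I-\gamma P_j$. Finally, set

$$\sigma_{-1}=1,\qquad\sigma_j=\frac{\gamma\rho_j}{624}\,\sigma_{j-1},\qquad w_{j-1}=\sigma_{j-1}u(z_j),\qquad c_j=L_jw_j .$$

The cost $c_j$ is defined whenever $j\ge0$ and triple $j+1$ exists. A policy with transition matrix $P_j$ and reward vector $-c_j$ has value $-w_j$. The next lemma says that, against the value $-w_{j-1}$, the best choice is $j$.

**Lemma 3.** *We have $c_j\ge0$ and $c_j(0)=0$. For all $s\ne0$ and $i\ne j$,*

$$(c_i+\gamma P_iw_{j-1})(s)\ge(c_j+\gamma P_jw_{j-1})(s)+\tau_j\sigma_j .$$

*Moreover, $c_j+\gamma P_jw_{j-1}\le w_{j-1}\le2\cdot\mathbf 1$.*

**Proof.** All the vectors involved vanish at state $0$, and $w_{j-1}\le2\cdot\mathbf 1$ by definition. Fix $s\ne0$. For every $i$ and $z$,

$$(L_iu(z))(s)=(1-\gamma)u(z)(s)+\gamma\tau_i\big(u(z)(s)-p(z_i)\cdot u(z)\big).$$

Using (12), $1\le u(z)(s)\le2$ and $1-\gamma\le12\tau_i$, we obtain

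$$\gamma\tau_i/2\le(L_iu(z))(s)\le26\tau_i. \tag{15}$$

In particular, $0\le c_i(s)\le26\tau_i\sigma_i$. Now fix $j$ and put

$$A_i=(w_{j-1}-c_i-\gamma P_iw_{j-1})(s)=\big(L_i(w_{j-1}-w_i)\big)(s).$$

We must show that $A_j\ge0$, and that $A_j-A_i\ge\tau_j\sigma_j$ for $i\ne j$. Since $\gamma\sigma_{j-1}\ge624\sigma_j$, (15) gives

$$A_j\ge\tau_j(\gamma\sigma_{j-1}/2-26\sigma_j)\ge\tau_j\sigma_j .$$

If $i=j-1$, then $A_i=0$. If $i\le j-2$, then $\gamma\sigma_i\ge624\sigma_{j-1}$, and so $A_i\le\tau_i(26\sigma_{j-1}-\gamma\sigma_i/2)\le0$.

If $i>j$, let $t=u(z_j)(s)-p(z_i)\cdot u(z_j)\ge1/2$. By (12), (14) and $1-e^{-\rho_j}\ge\rho_j/2$,

$$\big((L_j-L_i)u(z_j)\big)(s)=\gamma\Big(\frac{\tau_j|z_i-z_j|^2}{12}+(\tau_j-\tau_i)t\Big)\ge\frac{\gamma\tau_j\rho_j}{12}.$$

Therefore

$$A_j-A_i\ge\frac{\gamma\tau_j\rho_j\sigma_{j-1}}{12}-c_j(s)+c_i(s)\ge(52-26)\,\tau_j\sigma_j . \qquad ∎$$

**Proof of Proposition 3.** Let $\kappa=\min\{1,(\ell/k)^{2/n}\}$ and $\rho=\kappa/18$. For $t=0,1,\ldots,\lfloor\log(3h)/\rho\rfloor$ in turn, list the triples $(e^{-t\rho}/4,\,z,\,\rho)$ with $z\in\mathcal N_\rho$. This is a schedule. By (13), its length is at least

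$$\frac\ell\rho\,\kappa^{-d/2}=18\,\ell\,\kappa^{-n/2}\ge18k\ge k+3 .$$

Thus $c_0,\ldots,c_{k+1}$ are defined.

Let $B_0,\ldots,B_{k+1}$ be the given partition of $\mathbb A$, and let $\nu_j$ be a distribution of finite entropy carried by $B_j$. For $a\in B_j$, set

$$P(s,\cdot,a)=P_j(s,\cdot),\qquad r(s,a)=-R\,c_j(s),$$

where $R$ is large. Let $\pi_0$ use $\nu_0$ in every state. We claim that, as $R\to\infty$ and uniformly over runs from $\pi_0$,

$$V_j/R\to-w_j\qquad(0\le j\le k+1). \tag{16}$$

This is clear for $j=0$. Suppose that it holds for $j-1$. The function $Q^{\pi_{j-1}}(s,\cdot)/R$ is constant on each $B_i$, and its value there tends to $-(c_i+\gamma P_iw_{j-1})(s)$. For $s\ne0$ and large $R$, Lemma 3 shows that the value on $B_j$ exceeds all others by at least $\tau_j\sigma_j/2$. Comparing $\pi_j$ in (1) with the policy that always uses $\nu_j$ gives

$$0\le\frac{R\tau_j\sigma_j}2\big(1-\pi_j(s,B_j)\big)\le\alpha\big(\mathcal H(\pi_j(s,\cdot))-\mathcal H(\nu_j)\big)\le\alpha\big(\sup\mathcal H-\mathcal H(\nu_j)\big).$$

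Hence $\pi_j(s,B_j)\to1$, and the entropy of $\pi_j(s,\cdot)$ stays bounded. In state $0$ all actions have the same effect, and (1) gives $\mathcal H(\nu_j)\le\mathcal H(\pi_j(0,\cdot))\le\sup\mathcal H$. It follows that $P_{\pi_j}\to P_j$ and $r_{\pi_j}/R\to-c_j$, which proves (16).

The rewards are nonpositive, so $V^*\le h\alpha(\sup\mathcal H)\mathbf 1$. Hence $\limsup E_0/R\le2\sigma_0$. Evaluating $V^*\ge V_{k+1}$ at state $n-1$ gives $\liminf E_k/R\ge\sigma_k-\sigma_{k+1}>\sigma_k/2$. For large $R$, we conclude that $E_0\ge E_k>0$ and

$$\frac{E_k}{E_0}\ge\frac{\sigma_k}{4\sigma_0}=\frac14\Big(\frac{\gamma\kappa}{18\cdot624}\Big)^k\ge\big(e^{-11}\gamma\kappa\big)^k .$$

It remains to check the three named entropies. On a finite action space they are continuous on a compact simplex, so they are bounded and (1) has a solution. On $[0,1]$ they are at most zero by Jensen's inequality. Take the $B_j$ to be intervals of equal length and the $\nu_j$ to be uniform. Averaging a density over each $B_j$ preserves its expected Q-value and, by Jensen's inequality again, does not decrease its entropy. So (1) reduces to maximizing a continuous function on a simplex, and runs exist. ∎

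## Appendix E

This appendix proves Proposition 4, using the notation of Appendix D.

**Proof.** We first treat the case $m=n$.

*The schedule.* For $t\ge1$, let

$$\rho^{(t)}=\frac1{40\,t\log^2(t+1)},\qquad\tau^{(t)}=\frac14\exp\Big(-\sum_{t'<t}\rho^{(t')}\Big).$$

Comparison with an integral gives $\sum_t\rho^{(t)}<1/8$, so $\tau^{(t)}\ge1/12$. For $t=1,2,\ldots$ in turn, list the triples $(\tau^{(t)},z,\rho^{(t)})$ with $z\in\mathcal N_{\rho^{(t)}}$. This is an infinite schedule.

Since $18\rho^{(t)}\le1/t$, group $t$ has at least $t^{d/2}$ triples by (13). If index $j\ge1$ lies in group $t$, then

$$j\ge\sum_{t'=1}^{t-1}(t')^{d/2}\ge\frac2n(t-1)^{n/2}.$$

Hence $t\le3j^{2/n}$, and so $t+1\le(j+1)^2$. Therefore

$$\rho_j\ge\frac1{480\,j^{2/n}\log^2(j+1)}\qquad(j\ge1). \tag{17}$$

*The problem and the entropy measure.* Let $\mathbb A=\mathbb S$. In every state $s$, action $a$ leads to state $a$. It earns reward $6$ if $a=s$ and $0$ otherwise. A policy is thus the same as a stochastic matrix. For $Q\in\mathbb R^n$, define

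$$F_{j,s}(Q)=P_j(s,\cdot)\cdot Q-c_j(s)-6P_j(s,s),\qquad F=\sup_{j\ge0,\ s\in\mathbb S}F_{j,s}.$$

Each $F_{j,s}$ is affine, $1$-Lipschitz in the sup-norm, and at most $\|Q\|$. So $F$ is finite, convex and continuous. Define $\mathcal H$ on distributions $\mu$ over $\mathbb A$ by

$$\alpha\mathcal H(\mu)=\min_{\|Q\|\le7}\big(F(Q)-\mu\cdot Q\big). \tag{18}$$

This function is concave and Lipschitz.

*The run.* Fix $j\ge0$ and $s$, and let $\bar Q=6\delta_s-\gamma w_{j-1}$. Then $\|\bar Q\|\le6$. The diagonal entries of each $P_i$ are at least $3/4$. Hence, for $s'\ne s$,

$$F_{i,s'}(\bar Q)\le6\big(P_i(s',s)-P_i(s',s')\big)\le-3 .$$

On the other hand, $F_{i,s}(\bar Q)=-(c_i+\gamma P_iw_{j-1})(s)$. By Lemma 3, $F_{j,s}(\bar Q)\ge-2$. If $s\ne0$, the same lemma gives $F_{j,s}(\bar Q)\ge F_{i,s}(\bar Q)+\tau_j\sigma_j$ for all $i\ne j$. If $s=0$, the functions $F_{i,0}$ all coincide. These margins and the common Lipschitz constant show that $F=F_{j,s}$ in a neighborhood of $\bar Q$.

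By (18), every $\mu$ satisfies $\mu\cdot\bar Q+\alpha\mathcal H(\mu)\le F(\bar Q)$, with equality exactly when $\bar Q$ attains the minimum in (18). The point $\bar Q$ is interior to the constraint set, and $F$ is convex and differentiable at $\bar Q$. So equality holds exactly when $\mu=\nabla F(\bar Q)=P_j(s,\cdot)$. Thus $P_j(s,\cdot)$ is the unique maximizer of $\mu\cdot\bar Q+\alpha\mathcal H(\mu)$, and

$$\alpha\mathcal H(P_j(s,\cdot))=-c_j(s)-6P_j(s,s).$$

The policy $\pi_j=P_j$ therefore has $r_{\pi_j}=-c_j$, $V^{\pi_j}=-w_j$ and $Q^{\pi_j}(s,\cdot)=6\delta_s-\gamma w_j$. By the preceding paragraph with $j+1$ in place of $j$, the unique solution of (1) is $\pi_{j+1}$. So $(\pi_j)_{j\ge0}$ is the only run from $\pi_0$.

Lemma 1 gives $V^*=\lim_jV_j=0$. Hence $\sigma_k\le E_k\le2\sigma_k$, and (17) yields

$$\frac{E_k}{E_0}\ge\frac12\prod_{j=1}^k\frac{\gamma\rho_j}{624}\ge\left(\frac{\gamma}{2\cdot624\cdot480\;k^{2/n}\log^2(k+1)}\right)^k .$$

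Since $2\cdot624\cdot480<e^{14}$, this proves the case $m=n$.

*Other sizes.* Start from the problem with $N$ states and $N$ actions. If $n>N$, add absorbing states with zero reward, and let $\pi_0$ maximize $\mathcal H$ in them. Their error is always zero. If $m>N$, add copies of action $0$, and evaluate $\mathcal H$ after merging the copies. This preserves concavity, Lipschitz continuity and the values along every run. ∎

## Appendix F

This appendix proves Corollary 2.

**Proof.** Let $W_k$ be the supremum of $E_k/E_0$ over all runs under consideration with $E_0>0$. By Lemma 1, $W_k$ is nonincreasing. For $n$ states and $m$ actions, Propositions 1, 2 and 4 give

$$\log(1/W_k)=\Big(\frac2N+o(1)\Big)k\log k,\qquad N=\min\{n,m\}.$$

For a fixed Shannon, Tsallis or Rényi entropy on $[0,1]$, Propositions 1 and 3 give the same relation with $N=n$.

Let $\Lambda=\log(1/\epsilon)$ and $k=\lceil c\Lambda/\log\Lambda\rceil$ for a constant $c>0$. Then $\log(1/W_k)=(2c/N+o(1))\Lambda$. For small $\epsilon$, it follows that $W_k\le\epsilon$ if $c>N/2$, and that $W_k>\epsilon$ if $c<N/2$. This proves both assertions. ∎
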